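# THE PRICE OF UNIVERSAL CONSISTENCY FOR DELTA ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density estimator is called $\gamma$-stable if replacing one of $n$ observations moves it by at most $2\gamma/n$ in $L_1$. Every universally $L_1$-consistent delta estimator is eventually $\gamma$-stable for some $\gamma$. We consider classes of densities supported on the unit cube and defined by uniform bounds on finitely many partial derivatives. For all but countably many $\gamma>1$, we find the exponent of the minimax $L_1$ risk over all $\gamma$-stable estimators, linear or not. It is given by a covering problem for a polytope, and in dimension two it changes only when $\gamma$ crosses an odd integer. As a consequence, a universally consistent delta estimator can attain the optimal exponent on such a class if and only if the smoothness is of the classical anisotropic type. On all the remaining classes, including those of dominating mixed smoothness, each of these estimators loses a power of $n$.

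*Key words and phrases:* Nonparametric density estimation, delta estimators, universal consistency, bounded differences, mixed smoothness, minimax rates.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a density $f$ with respect to the Lebesgue measure $\lambda$ on $\mathbb R^d$. An estimator is a Borel function $T_n(x)=T_n(x;X_1,\dots,X_n)$, integrable in $x$, and its risk is $R(T_n,f)=E_f\|T_n-f\|_1$. It is a *delta estimator* when it has the form

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),$$

with a nonrandom generalized kernel $K_n$. The sequence $\{T_n\}$ is weakly (strongly) *universally consistent* if $\|T_n-f\|_1\to0$ in probability (almost surely) for every density $f$.

Delta estimators go back to Whittle (1958), and rates for them were obtained by Walter and Blum (1979). Terrell and Scott (1992) showed that smooth functionals of the empirical distribution admit a similar representation, asymptotically. For the universal consistency of the classical examples, see Devroye (1983) and Devroye and Györfi (1985). The general case was studied by Vidal-Sanz and Delgado (2004). A uniform bound on the norms $\|K_n(\cdot,z)\|_1$ plays two roles in their theory. It is necessary for the bias to vanish universally, and it turns weak consistency into strong consistency through the bounded difference method of McDiarmid (1989) and Devroye (1991). In the latter form, the condition makes sense for any estimator.

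DEFINITION 1.1. *Stability.* Let $\gamma\ge1$. An estimator $T_n$ is $\gamma$-*stable* if

$$\|T_n(\cdot\,;\mathbf x)-T_n(\cdot\,;\mathbf x')\|_1\le 2\gamma/n$$

whenever the samples $\mathbf x$ and $\mathbf x'$ differ in a single observation.

A delta estimator with $\sup_z\|K_n(\cdot,z)\|_1\le\gamma$ is $\gamma$-stable. In familiar problems this requirement costs nothing. The Fourier series estimator is not universally consistent, but higher order kernel estimators are, and they attain the optimal rates on Hölder classes. This paper asks whether universal consistency is always free in this sense. We show that it is not, and we compute its cost for compactly supported densities with finitely many bounded partial derivatives.

For instance, take the densities supported on the unit square with a given bound on $\partial_1^s\partial_2^sf$. Delta estimators attain the optimal exponent $s/(2s+1)$ on this class. However, for $2k-1<\gamma<2k+1$, the minimax risk over all $\gamma$-stable estimators has the exact order

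$$n^{-s/(2s+1+1/k)}.\tag{1.1}$$

It follows that no universally consistent delta estimator attains the optimal exponent.

Nearly one-dimensional rates under mixed smoothness are well known, see e.g. Neumann (2000). They rest on hyperbolic cross approximation, and our upper bound adapts the construction of Smolyak (1963) and the combination technique of Griebel *et al.* (1992). It is also known, from work of Temlyakov, that de la Vallée Poussin kernels for hyperbolic crosses have unbounded $L_1$ norms; see Dũng *et al.* (2018, Chap. 2). This is the closest analytic antecedent of our lower bound. The loss found here is different from that of Donoho *et al.* (1996), where every linear estimator is suboptimal. It is also different from the saturation of nonnegative kernels in Devroye and Penrod (1984), because kernels of any sign and order are allowed.

Minimax estimation under stability constraints has been studied by Chakraborty *et al.* (2026), for means and regression functions; see Iverson *et al.* (2026) for a related notion. The coupling argument used by the former for worst-case stability gives no information in our problem once $\gamma\ge1$. We work instead with an expected version of the Terrell–Scott kernel, and integrate by parts against a prior, as in the van Trees inequality (Gill and Levit (1995)).

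Section 2 gives the rates of stable estimators, and Section 3 applies them to universal consistency. Section 4 discusses the scope of the results. All proofs are in Section 5.

## 2. Rates of convergence of stable estimators

Let $\mathcal A\subset\{0,1,2,\dots\}^d$ be a finite set such that $s_i:=\max_{\alpha\in\mathcal A}\alpha_i\ge1$ for each $i$. Let $\mathcal F$ be the class of densities that vanish outside $[0,1]^d$ and satisfy

$$\|\partial^\alpha f\|_\infty\le L,\qquad\alpha\in\mathcal A,\tag{2.1}$$

with derivatives in the sense of distributions on $\mathbb R^d$. Throughout, $L$ is large enough for some member of $\mathcal F$ to satisfy (2.1) strictly. Because of the support condition, (2.1) extends by integration to every $\alpha'\le\alpha$. Hence $\mathcal F$ is a closed convex subset of $L_1$, and its members are Lipschitz. Define

$$M_n(\gamma)=\inf_{T_n\ \gamma\text{-stable}}\ \sup_{f\in\mathcal F}R(T_n,f).$$

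Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are taken coordinatewise. For $t\in[0,\infty)^d$ we write $|t|=\sum_it_i$, and we call $[0,t]$ a *box*. Associate with $\mathcal F$ the compact polytope

$$\Lambda=\{t\in[0,\infty)^d:\alpha\cdot t\le1\ \text{for all }\alpha\in\mathcal A\},\qquad\beta_*=\max_{t\in\Lambda}|t|.$$

Its points describe the shapes of the admissible perturbations: if $t\in\Lambda$, a bump of height $\rho$ and sides $\rho^{t_1},\dots,\rho^{t_d}$ has the derivatives in (2.1) bounded uniformly in $\rho\le1$. Without stability, the minimax risk is $n^{-1/(2+\beta_*)+o(1)}$ (see Proposition 3.2).

DEFINITION 2.1. *Signed covers.* A signed cover of $\Lambda$ is a finite family of numbers $c_j$ and points $u_j\in[0,\infty)^d$ such that

$$\sum_jc_jI_{[0,u_j]}(t)=1,\qquad\forall t\in\Lambda.\tag{2.2}$$

Its *weight* is $\sum_j|c_j|$ and its *size* is $\max_j|u_j|$. We denote by $\beta(\gamma)$ the infimum of the sizes of the signed covers of weight at most $\gamma$.

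The function $\beta$ is nonincreasing, and $\beta(\gamma)\ge\beta_*$. Moreover $\beta(\gamma)\to\beta_*$ as $\gamma\to\infty$. To see this, cover $\Lambda$ by finitely many boxes with corners close to $\Lambda$, and expand the indicator of their union by inclusion and exclusion.

A signed cover of size at most $b$ and a univariate kernel $U$ define the delta estimator

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_n(x-X_i),\qquad K_n(y)=\sum_jc_j\prod_{i=1}^d\rho^{-u_{ji}}U(\rho^{-u_{ji}}y_i),\tag{2.3}$$

where $\rho=n^{-1/(2+b)}$. Our main result shows that these estimators determine the exponent that any stable estimator can achieve.

THEOREM 2.1. *Let $\gamma\ge1$.*

(i) *If $0<b<\beta(\gamma)$, then $n^{1/(2+b)}M_n(\gamma)\to\infty$. Moreover, for each sequence of $\gamma$-stable estimators,*
$$\limsup_{n\to\infty}n^{1/(2+b)}R(T_n,f)=\infty$$
*for all $f$ in a dense $G_\delta$ subset of $(\mathcal F,\|\cdot\|_1)$.*

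(ii) *Suppose that $\Lambda$ has a signed cover of size at most $b$ and weight less than $\gamma$. Then $U$ can be chosen so that* (2.3) *is $\gamma$-stable, is strongly universally consistent, and satisfies*
$$\sup_{f\in\mathcal F}R(\widehat f_n,f)=O(n^{-1/(2+b)}).$$
*If $\max_is_i\le2$, the weight may be equal to $\gamma$.*

COROLLARY 2.1. *At every continuity point $\gamma>1$ of $\beta$, and hence for all but countably many $\gamma>1$,*

$$M_n(\gamma)=n^{-1/(2+\beta(\gamma))+o(1)}.$$

*If $\max_is_i\le2$, this holds for every $\gamma\ge1$.*

The idea of part (i) is to follow the influence of one observation. To keep the bias small, this influence must put unit mass on each surrounding rectangle whose shape belongs to $\Lambda$. To keep the variation small, it must put no net mass on rectangles of too small a volume. Stability bounds its total absolute mass. These three constraints describe a signed cover.

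### 2.1 *Bivariate densities*

In the plane the covering problem can be solved, and the risk can be found up to constants. Let $b_k$ be the least $b$ such that $\Lambda$ lies in a union of $k$ boxes $[0,u]$ with $|u|\le b$.

THEOREM 2.2. *Let $d=2$, let $k\ge1$ be an integer, and let $2k-1<\gamma<2k+1$. Then, as $n\to\infty$,*

$$M_n(\gamma)\asymp n^{-1/(2+b_k)}.$$

*If $\max_is_i\le2$, this also holds for $\gamma=2k-1$.*

*Example* 1. Let $\mathcal A=\{(s,s)\}$. The boxes with corners $(j,k+1-j)/(ks)$, $1\le j\le k$, cover $\Lambda$. In any cover by $k$ boxes, two of the points $(j,k-j)/(ks)$, $0\le j\le k$, share a box. Thus $b_k=(1+1/k)/s$, which gives (1.1). For $s=2$, the best rate is $n^{-1/3}$ when $1\le\gamma<3$, $n^{-4/11}$ when $3\le\gamma<5$, and $n^{-3/8}$ when $5\le\gamma<7$. The unrestricted exponent $2/5$ is never reached.

### 2.2 *Mixed smoothness in high dimension*

Let $\mathcal A=\{(s,\dots,s)\}$. By scaling, $\beta(\gamma)=D_d(\gamma)/s$, where $D_d$ does not depend on $s$. The exponent in Corollary 2.1 becomes $s/(2s+D_d(\gamma))$, so $D_d(\gamma)$ acts as an effective dimension. For unrestricted estimators the effective dimension is one.

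THEOREM 2.3. *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $\gamma\ge1$,*

$$\frac{c}{(2\gamma)^{1/(d-1)}-1}\le D_d(\gamma)-1\le\frac{C}{(2\gamma)^{1/(d-1)}-1}.$$

In particular, $D_d(\gamma)\asymp d/\log(2\gamma)$ when $\gamma\le e^d$. Thus the effective dimension stays bounded as $d$ grows only if the influence of a single observation is allowed to grow exponentially with $d$.

## 3. Universal consistency and optimal rates

The link with universal consistency is the next proposition. It is a version, for convergence in probability, of the necessity part of Theorem 2.1 in Vidal-Sanz and Delgado (2004).

PROPOSITION 3.1. *Let $\{\widehat f_n\}$ be a weakly universally consistent delta estimator. There is a finite $\gamma$ such that $\widehat f_n$ is $\gamma$-stable for all large $n$, after $K_n(\cdot,z)$ is modified on a null set of points $z$.*

We say that $\{T_n\}$ has the *optimal exponent* on $\mathcal F$ if $\sup_{f\in\mathcal F}R(T_n,f)\le n^{-1/(2+\beta_*)+o(1)}$. This disregards logarithmic factors.

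THEOREM 3.1. *The following assertions are equivalent.*

(i) *Some weakly universally consistent delta estimator has the optimal exponent on $\mathcal F$.*

(ii) *For some finite $\gamma$, a sequence of $\gamma$-stable estimators has the optimal exponent on $\mathcal F$.*

(iii) *$\sum_{i=1}^d\alpha_i/s_i\le1$ for every $\alpha\in\mathcal A$.*

*If* (iii) *fails, then for each weakly universally consistent delta estimator there is an $\eta>0$ such that*

$$\sup_{f\in\mathcal F}R(\widehat f_n,f)\ge n^{\eta}\,n^{-1/(2+\beta_*)}\tag{3.1}$$

*for all large $n$. In addition, for every $f$ in a dense $G_\delta$ subset of $\mathcal F$, the risk $R(\widehat f_n,f)$ exceeds the right-hand side of* (3.1) *infinitely often.*

Condition (iii) says that $\mathcal A$ consists of the pure derivatives $\partial_i^{s_i}$ and of derivatives subordinate to them. These are the classical isotropic and anisotropic classes, with $\beta_*=\sum_i1/s_i$. In our family, they are the only classes on which universal consistency is free.

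The loss (3.1) comes from requiring linearity and universal $L_1$-consistency together. Either one alone is compatible with the optimal exponent.

PROPOSITION 3.2. *On each class $\mathcal F$, the minimax risk over all estimators is $n^{-1/(2+\beta_*)+o(1)}$. The optimal exponent is attained*

(a) *by a delta estimator such that $E_f\|\widehat f_n-f\|_2^2\to0$ for every density $f\in L_2$, and*

(b) *by a weakly universally consistent estimator, which need not be a delta estimator.*

## 4. Final remarks

The lower bounds use only the error on a cube inside $[0,1]^d$, and the upper bounds are proved in mean square. Therefore the minimax rates of Section 2 also hold for the root mean integrated squared error, with stability still measured in $L_1$.

Vidal-Sanz and Delgado (2004) observed that universality in $L_p$ is a different requirement for each $p$. Theorem 3.1 and Proposition 3.2(a) show that the difference affects rates. For a delta estimator, consistency at all square integrable densities costs nothing in the exponent. Consistency at all densities costs a power of $n$ whenever (iii) fails.

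When some $s_i$ exceeds two, we have not determined the exponent at $\gamma=1$ or at the jumps of $\beta$. At a jump, Theorem 2.1 places it between the two one-sided limits. For $d\ge3$ we do not have a closed formula for $\beta$.

## 5. Proofs

For an integrable function $g$ we write $g(Q)=\int_Qg\,d\lambda$ and $\|g\|_Q=\int_Q|g|\,d\lambda$. The letter $C$ denotes constants that do not depend on $n$.

### 5.1 *Proofs of Section 2*

Let $T=T_n$ be $\gamma$-stable. Then $\|T\|_1$ is bounded over all samples. Coupling samples from $f$ and $g$ so that each pair of observations differs with probability $\|f-g\|_1/2$, we get

$$|R(T,f)-R(T,g)|\le(\gamma+1)\|f-g\|_1.\tag{5.1}$$

Define the influence kernel of $T$ at $f$, and its operator, by

$$H_f(x,z)=\sum_{i=1}^n\{E_fT(x;X_1,\dots,X_{i-1},z,X_{i+1},\dots,X_n)-E_fT(x)\},$$

$$H_fg=\int H_f(\cdot,z)g(z)\,dz.$$

Stability and the identity $H_ff=0$ give

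$$\|H_f(\cdot,z)-H_f(\cdot,z')\|_1\le2\gamma,\qquad\|H_f(\cdot,z)\|_1\le2\gamma.\tag{5.2}$$

In particular, $\|H_fg-g\|_1\le3\gamma\|g\|_1$. If $\int g=0$, differentiating the product density yields

$$\frac{d}{dy}E_{f+yg}T(Q)\Big|_{y=0}=(H_fg)(Q).\tag{5.3}$$

The first lemma says that an estimator which responds locally to the data must fluctuate in $L_1$.

LEMMA 5.1. *Let $f\ge\kappa>0$ on a cube $S$, and let $\Pi$ be a partition of $S$ into $N$ sets of equal volume. If $T$ is $\gamma$-stable, then*

$$\sum_{Q\in\Pi}|(H_fI_Q)(Q)|\le C\{R(T,f)(1+\sqrt{n/N})\}^{1/2},$$

*where $C$ depends only on $\gamma$ and $\kappa$.*

PROOF. Put $Y_Q=T(Q)-E_fT(Q)$ and $V_Q=\sum_i\{I_Q(X_i)/f(X_i)-\lambda(Q)\}$. Then $(H_fI_Q)(Q)=E_f[Y_QV_Q]$. The variables $I_Q(X_i)/f(X_i)$ lie in $[0,1/\kappa]$ and have mean $\lambda(Q)\le1/(\kappa N)$. Hence

$$EV_Q^4\le C\{(n/N)^2+n/N\}.$$

Also $\sum_QE|Y_Q|\le2R(T,f)$. Let $T^{(i)}$ be the estimator with $X_i$ replaced by an independent copy. The Efron–Stein inequality (Steele (1986)) gives

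$$\sum_QEY_Q^2\le\frac12\sum_{i=1}^nE\sum_Q\{T(Q)-T^{(i)}(Q)\}^2\le\frac{2\gamma^2}{n}.$$

By Hölder's inequality, $E|Y_QV_Q|\le(E|Y_Q|)^{1/2}(EY_Q^2)^{1/4}(EV_Q^4)^{1/4}$. Applying it again to the sum over $Q$,

$$\sum_QE|Y_QV_Q|\le\{2R(T,f)\}^{1/2}\Big(\frac{2\gamma^2}{n}\Big)^{1/4}\Big\{C\Big(\frac{n^2}{N}+n\Big)\Big\}^{1/4},$$

which proves the lemma. ∎

The next lemma extracts a discrete signed cover from any accurate stable estimator.

LEMMA 5.2. *Let $b>0$, and let $\mathcal U$ be a nonempty relatively open subset of $\mathcal F$. Suppose that some $\gamma$-stable estimators satisfy*

$$\liminf_{n\to\infty}n^{1/(2+b)}\sup_{f\in\mathcal U}R(T_n,f)=0.\tag{5.4}$$

*Then, for each finite set $W\subset[0,\infty)$ containing $0$, there are numbers $c_u$, $u\in W^d$, such that*

$$\sum_u|c_u|\le\gamma,\qquad\sum_{u\ge t}c_u=1\ \text{ for }t\in W^d\cap\Lambda,\qquad c_u=0\ \text{ if }|u|\ge b.$$

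PROOF. Write $\rho=n^{-1/(2+b)}$ and $\varepsilon=\sup_{f\in\mathcal U}R(T_n,f)$. We work along a subsequence on which $\varepsilon/\rho\to0$. By convexity, some $f_0\in\mathcal U$ satisfies (2.1) strictly. Choose a cube $S$ on which $f_0\ge2\kappa>0$. Fix $\delta\in(0,1)$ and an integer $N_0$ with $N_0^{-d}\le\delta$.

*Step 1: Partitions and prior.* For $w\in W$ let $N_w=N_02^{\lceil w\log_2(1/\rho)\rceil}$. For $t\in W^d$, let $\Pi_t$ be the partition of $S$ obtained by cutting its $i$-th side into $N_{t_i}$ equal parts. Let $Q_t(z)$ be the cell containing $z$. The partitions are nested in each coordinate. So, for $x\in Q_0(z)$, there is a point $u(x,z)\in W^d$ such that

$$x\in Q_t(z)\iff t\le u(x,z).\tag{5.5}$$

Take $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $\int\varphi\ge1-\delta$. Let $\varphi_Q$ be its rescaled copy on a cell $Q$, and put $g_Q=\varphi_Q-(\int\varphi_Q)f_0$. Define

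$$f_\theta=f_0+a\rho\sum_{t\in W^d\cap\Lambda}\ \sum_{Q\in\Pi_t}\theta_{t,Q}\,g_Q,\qquad\theta_{t,Q}\in[-1,1].$$

For a fixed $t\in W^d\cap\Lambda$, the functions $\varphi_Q$ have disjoint supports, their integrals add up to at most one, and $\|\partial^\alpha\varphi_Q\|_\infty\le C\rho^{-\alpha\cdot t}\le C/\rho$ for $\alpha\in\mathcal A$. Moreover, $|f_\theta-f_0|\le Ca\rho f_0$. We can therefore fix $a>0$, independent of $n$, such that $f_\theta\in\mathcal U$ and $f_\theta\ge\kappa$ on $S$, for all $\theta$ and all large $n$.

Let the $\theta_{t,Q}$ be independent and uniform on $[-1,1]$, and let $Z$ be uniform on $S$ and independent of them. With $H_\theta=H_{f_\theta}$, set

$$c_u^{(n)}=E\int_{\{x\in Q_0(Z):\,u(x,Z)=u\}}H_\theta(x,Z)\,dx.$$

By (5.5),

$$m_n(t):=\sum_{u\ge t}c_u^{(n)}=\frac1{\lambda(S)}E\sum_{Q\in\Pi_t}(H_\theta I_Q)(Q).\tag{5.6}$$

*Step 2: The weight.* Write $h_z=H_\theta(\cdot,z)$. For all $z,z'\in S$,

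$$\|h_z\|_{Q_0(z)}+\|h_{z'}\|_{Q_0(z')}\le2\gamma+\|h_{z'}\|_{Q_0(z)}+\|h_z\|_{Q_0(z')}.$$

This is trivial if the two cells coincide, and follows from (5.2) if they are disjoint. Average over independent uniform $z$ and $z'$. Each of the last two terms has mean at most $2\gamma N_0^{-d}$, so

$$\sum_u|c_u^{(n)}|\le E\|h_Z\|_{Q_0(Z)}\le\gamma(1+2\delta).\tag{5.7}$$

*Step 3: The bias.* Fix $t\in W^d\cap\Lambda$. For $Q\in\Pi_t$, let

$$B_Q=(E_{f_\theta}T_n-f_\theta)(Q),\qquad G_Q=(H_\theta g_Q-g_Q)(Q).$$

For every $\theta$ we have $\sum_Q|B_Q|\le\varepsilon$ and $|G_Q|\le6\gamma\lambda(Q)$. The function $B_Q$ is a polynomial in $\theta$, and $\partial B_Q/\partial\theta_{t,Q}=a\rho G_Q$ by (5.3).

Let $\chi(y)=\min\{1,(1-|y|)/\delta\}$. It vanishes at $\pm1$, so integration by parts in $\theta_{t,Q}$ gives

$$|E[\chi(\theta_{t,Q})G_Q]|\le\frac{E|B_Q|}{a\rho\delta}.$$

Since $E[1-\chi(\theta_{t,Q})]\le\delta$, it follows that

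$$\Big|E\sum_QG_Q\Big|\le6\gamma\delta\lambda(S)+\frac{\varepsilon}{a\rho\delta}.$$

Now replace $g_Q$ by $I_Q$ in the definition of $G_Q$. The sum $\sum_QG_Q$ changes by at most

$$3\gamma\sum_Q\|I_Q-\varphi_Q\|_1+\max_Q\lambda(Q)\,\|H_\theta f_0-f_0\|_1\le6\gamma\delta\lambda(S).$$

Comparing with (5.6),

$$\limsup_n|m_n(t)-1|\le12\gamma\delta,\qquad t\in W^d\cap\Lambda.\tag{5.8}$$

*Step 4: The variation.* If $|t|\ge b$, then $\Pi_t$ has $N\ge\rho^{-b}$ cells, and so $n/N\le\rho^{-2}$. Applying Lemma 5.1 at each $f_\theta$,

$$|m_n(t)|\le C(\varepsilon/\rho)^{1/2}\to0,\qquad t\in W^d,\ |t|\ge b.\tag{5.9}$$

Finally, the vectors $(c_u^{(n)})$ are bounded in a fixed finite-dimensional space. Take a limit point as $n\to\infty$, and then a limit point $(c_u)$ of the resulting vectors as $\delta\to0$. The first two assertions follow from (5.7) and (5.8). By (5.9), $\sum_{u\ge t}c_u=0$ whenever $|t|\ge b$. Downward induction on $|t|$ gives $c_t=0$ at these points. ∎

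PROOF OF THEOREM 2.1. *Part I: Lower bound.* We claim that (5.4) implies $\beta(\gamma)\le b$. Apply Lemma 5.2 with $W=\{0,\tau,2\tau,\dots,1\}$, where $1/\tau$ is an integer. Given $t\in\Lambda\subset[0,1]^d$, let $t_i'$ be the least element of $W$ that is at least $t_i-\tau$. Then $t'\le t$, so $t'\in\Lambda$. For $u\in W^d$, the inequality $t\le u+\tau\mathbf 1$ is equivalent to $t'\le u$, where $\mathbf 1=(1,\dots,1)$. Thus the pairs $(c_u,u+\tau\mathbf 1)$ with $c_u\ne0$ form a signed cover of weight at most $\gamma$ and size at most $b+d\tau$. Letting $\tau\to0$ proves the claim.

Now let $b<b'<\beta(\gamma)$. The claim, with $b'$ and $\mathcal U=\mathcal F$, shows that $\liminf n^{1/(2+b')}M_n(\gamma)>0$. This gives the first assertion of (i).

For the second, consider the sets

$$\{f\in\mathcal F:R(T_n,f)\le k\,n^{-1/(2+b)}\ \text{for all }n\ge k\},\qquad k=1,2,\dots$$

They are closed by (5.1). They have empty interior by the claim applied with $b'$. By Baire's theorem, the complement of their union is a dense $G_\delta$ set.

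*Part II: Upper bound.* Let $r=\max_is_i$. We need a kernel $U\in C_c^\infty(\mathbb R)$ with integral one, with vanishing moments of orders $1,\dots,r-1$, and with $\|U\|_1$ close to one. If $r\le2$, take a symmetric density. Otherwise, let $V\in C_c^\infty$ have the required integral and moments, let $\psi\in C_c^\infty$ be a density, and put

$$U=\psi+V_h-\psi*V_h,\qquad V_h=h^{-1}V(\cdot/h).$$

The Fourier transforms satisfy $1-\widetilde U=(1-\widetilde\psi)(1-\widetilde V_h)$, so $U$ has the required integral and moments. Also $\|V_h-\psi*V_h\|_1\to0$ as $h\to\infty$. In either case we can arrange that $\|K_n\|_1\le\|U\|_1^d\sum_j|c_j|\le\gamma$, which gives stability.

Let $0=w_0<\dots<w_k$ include all the coordinates of the points $u_j$. Let $A_l$ be univariate convolution with $U$ at bandwidth $\rho^{w_l}$. Put $A_{-1}=0$, let $A_{k+1}$ be the identity, and set $\Delta_l=A_l-A_{l-1}$. The operator $\Delta_0$ is bounded on $L_\infty$. For $l\ge1$ and $0\le q\le r$, Taylor's formula with integral remainder gives $\Delta_lg=\nu*g^{(q)}$, for a measure $\nu$ of total variation at most $C\rho^{qw_{l-1}}$.

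Put $J_0=\{0\}$, $J_l=(w_{l-1},w_l]$ for $1\le l\le k$, and $J_{k+1}=(w_k,\infty)$. For $\mathbf l\in\{0,\dots,k+1\}^d$, let $\Delta_{\mathbf l}=\bigotimes_i\Delta_{l_i}$ and $J_{\mathbf l}=\prod_iJ_{l_i}$, and let $t(\mathbf l)$ be the lower corner of $J_{\mathbf l}$. Write $\|f\|_{\mathcal A}=\max\{\|\partial^{\alpha'}f\|_\infty:\alpha'\le\alpha\in\mathcal A\}$. Applying the univariate representation in each coordinate,

$$\|\Delta_{\mathbf l}f\|_\infty\le C\rho^{\alpha\cdot t(\mathbf l)}\|f\|_{\mathcal A},\qquad\alpha\in\mathcal A.$$

The function $\sum_jc_jI_{[0,u_j]}$ has a constant value $m_{\mathbf l}$ on $J_{\mathbf l}$, and telescoping gives

$$K_n*f=\sum_{\mathbf l}m_{\mathbf l}\Delta_{\mathbf l}f,\qquad f=\sum_{\mathbf l}\Delta_{\mathbf l}f.\tag{5.10}$$

If $m_{\mathbf l}\ne1$, then $J_{\mathbf l}$ does not meet $\Lambda$. By continuity, $\alpha\cdot t(\mathbf l)\ge1$ for some $\alpha\in\mathcal A$. Since also $\|K_n\|_2^2\le C\rho^{-b}$, we obtain

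$$\|K_n*f-f\|_\infty\le C\rho\|f\|_{\mathcal A},\qquad E_f\|\widehat f_n-K_n*f\|_2^2\le\frac{\|K_n\|_2^2}{n}\le C\rho^2.\tag{5.11}$$

The kernels $K_n$ are supported in a fixed compact set. Hence (5.11) implies $\sup_{\mathcal F}R(\widehat f_n,f)\le C\rho$.

The same bounds show that $R(\widehat f_n,f)\to0$ for each density in $C_c^\infty(\mathbb R^d)$. By (5.1), this extends to all densities. McDiarmid's inequality gives

$$\Pr\{\|\widehat f_n-f\|_1>R(\widehat f_n,f)+y\}\le\exp\{-ny^2/(2\gamma^2)\},$$

and strong consistency follows from the Borel–Cantelli lemma. ∎

PROOF OF COROLLARY 2.1. Let $b>\beta(\gamma)$. There is a signed cover of size at most $b$ and weight at most $\gamma$. At a continuity point $\gamma>1$, its weight can be taken less than $\gamma$. Apply both parts of Theorem 2.1, and let $b$ tend to $\beta(\gamma)$ from either side. ∎

The following observation explains the odd integers.

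LEMMA 5.3. *Let $t^0,\dots,t^k\in[0,\infty)^d$ satisfy $|t^i\vee t^j|\ge b$ for $i\ne j$. Let finitely many numbers $c_u$ be indexed by points $u\ge0$ with $|u|<b$. If $\sum_{u\ge t}c_u=1$ for $t=0,t^0,\dots,t^k$, then $\sum_u|c_u|\ge2k+1$.*

PROOF. No index $u$ dominates two of the points $t^j$. Thus there are $k+1$ disjoint groups of coefficients, each with sum one. The total sum is one, so the remaining coefficients have sum $-k$. ∎

PROOF OF THEOREM 2.2. The minimum defining $b_k$ is attained, by compactness. Take an optimal family of boxes, and discard any box contained in another. Order the corners so that their first coordinates increase; their second coordinates then decrease. The boxes containing a given point have consecutive indices, so the indicator of the union is

$$\sum_jI_{[0,u_j]}-\sum_jI_{[0,u_j\wedge u_{j+1}]}.$$

This is a signed cover of size at most $b_k$ and weight at most $2k-1$. The upper bound follows from Theorem 2.1(ii).

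For the lower bound, we first find $t^0,\dots,t^k\in\Lambda$ with $|t^i\vee t^j|\ge b_k$ for $i\ne j$. If $b_k=\beta_*$, take all of them equal to a maximizer of $|t|$. Otherwise let $\beta_*\le b<b_k$, and associate with $t\in\Lambda$ the interval $[t_1,b-t_2]\subset[0,b]$. A number $y$ lies in this interval exactly when $t\le(y,b-y)$. Hence no set of $k$ numbers meets all the intervals. By compactness of $[0,b]^k$, the same is true of some finite subfamily.

In that subfamily, repeatedly select the interval with the least right endpoint, and delete all intervals containing this endpoint. This produces at least $k+1$ disjoint intervals. The intervals of $t$ and $t'$ are disjoint exactly when $|t\vee t'|>b$. Letting $b\uparrow b_k$ and using the compactness of $\Lambda$, we get the required points.

Suppose that $\liminf n^{1/(2+b_k)}M_n(\gamma)=0$. Apply Lemma 5.2 with $b=b_k$ and a set $W$ containing all the coordinates of these points. Lemma 5.3 then gives $\gamma\ge2k+1$, a contradiction. ∎

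PROOF OF THEOREM 2.3. Take $s=1$, so that $\Lambda=\{t\ge0:|t|\le1\}$. Put $x=\log(2\gamma)/(d-1)$ and $y=\gamma^{1/(d-1)}$, and note that $y\le e^x\le2y$. We must show that $D_d(\gamma)-1\asymp1/(e^x-1)$.

*Part I: Lower bound.* Consider a signed cover of size $b$ and weight at most $\gamma$. Integrate (2.2) against the uniform probability on the face $\{t\ge0:|t|=1\}$. The part of this face below $u$ lies in a reflected copy of the face scaled by $(|u|-1)_+$. Hence $1\le\gamma(b-1)^{d-1}$, and so $b-1\ge1/y\ge e^{-x}$. This suffices when $x\ge1/(4e)$.

Next, let $1\le q\le d$. Integrate (2.2) over the intersection of $\Lambda$ with a coordinate subspace of dimension $q$, and add over these subspaces. We obtain

$$\frac1{q!}\binom dq\le\sum_j|c_j|\sum_{\#I=q}\ \prod_{i\in I}u_{ji}\le\gamma\frac{b^q}{q!}.$$

Thus $b\ge(d/q)\gamma^{-1/q}$. When $x<1/(4e)$, take $q=\lceil\log(2\gamma)\rceil\le\min\{d,2\log(2\gamma)\}$. Then $b\ge1/(2ex)\ge2$, and therefore $b-1\ge1/(4ex)\ge1/\{4e(e^x-1)\}$.

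*Part II: Upper bound.* For an integer $m\ge0$, put $\tau=1/(m+1)$ and consider Smolyak's combination

$$\sum_{q=0}^{d-1}(-1)^q\binom{d-1}{q}\sum_{|\mathbf l|=m-q}I_{[0,\tau(\mathbf l+\mathbf 1)]},\tag{5.12}$$

where $\mathbf l$ runs over nonnegative integer vectors. Given $t\in\Lambda$, the least $\mathbf l^0$ with $t\le\tau(\mathbf l^0+\mathbf 1)$ satisfies $|\mathbf l^0|\le m$. The value of (5.12) at $t$ is the coefficient of $z^{m-|\mathbf l^0|}$ in $(1-z)^{d-1}(1-z)^{-d}$, which is one. So (5.12) is a signed cover. Its size is $1+(d-1)/(m+1)$, and its weight is at most

$$2^{d-1}\binom{m+d-1}{d-1}\le\Big\{2e\Big(1+\frac m{d-1}\Big)\Big\}^{d-1}.$$

If $y\ge4e$, take $m=\lfloor(d-1)y/(4e)\rfloor$. The weight is then at most $\gamma$, and

$$D_d(\gamma)-1\le4e/y\le8e/(e^x-1).\tag{5.13}$$

If $y<4e$, let $k<d$ be the largest positive integer with $(4e)^{k-1}\le\gamma$. Then $D_k(\gamma)\le2$, by the first inequality in (5.13) or trivially if $k=1$. Split the $d$ coordinates into $k$ blocks of at most $\lceil d/k\rceil$ elements. The vector of block maxima of any $t\in\Lambda$ lies in the $k$-dimensional simplex. Hence a signed cover of that simplex becomes a signed cover of $\Lambda$ when each coordinate of each corner is repeated along its block. It follows that $D_d(\gamma)\le2\lceil d/k\rceil\le4d/k$.

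Since $k\log(8e)>\log(2\gamma)$, this is at most $8\log(8e)/x$. In the present case $x\le\log(8e)$, so $x\asymp e^x-1$, which completes the proof. ∎

### 5.2 *Proofs of Section 3*

PROOF OF PROPOSITION 3.1. The set of all densities is complete in the $L_1$ metric. It is the union over $k$ of the closed sets

$$\{f:\Pr\nolimits_f(\|\widehat f_n\|_1>2)\le1/8\ \text{for all }n\ge k\}.$$

By Baire's theorem, there are $k$, a density $f_0$ and $\delta\in(0,1)$ such that the $k$-th set contains $(1-\delta)f_0+\delta g$ for every density $g$. Let $n\ge k$ be so large that a binomial $(n,\delta)$ variable $N$ satisfies $\Pr(N\ge n\delta/2)\ge1/2$.

The map $z\mapsto K_n(\cdot,z)$ is measurable into the separable space $L_1$, so almost all of its values lie in its essential range. Take $h$ and $h'$ in that range. Let $g$ be a density concentrated on $\{z:\|K_n(\cdot,z)-h\|_1<1\}$, and choose $g'$ in the same way for $h'$.

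Couple samples from $(1-\delta)f_0+\delta g$ and $(1-\delta)f_0+\delta g'$ by using the same mixture labels and the same draws from $f_0$. If $N$ observations come from the second component, the two estimates satisfy

$$\|\widehat f_n-\widehat f_n'\|_1\ge\frac Nn(\|h-h'\|_1-2).$$

With probability at least $1/4$, both estimates have norm at most $2$ and $N\ge n\delta/2$. Therefore $\|h-h'\|_1\le2+8/\delta$. Redefine $K_n(\cdot,z)$ as a fixed element of the essential range on the exceptional null set. Then $\widehat f_n$ is $(1+4/\delta)$-stable. ∎

PROOF OF THEOREM 3.1. The smallest box containing $\Lambda$ has corner $(1/s_1,\dots,1/s_d)$. Thus (iii) holds exactly when $\Lambda$ is a box. In that case $\Lambda$ is its own cover, of weight one and size $\beta_*$, and Theorem 2.1(ii) gives (i). Proposition 3.1 shows that (i) implies (ii).

Assume that (iii) fails. We prove that $\beta(\gamma)>\beta_*$ for every finite $\gamma$. Take $v\in\Lambda$ with $|v|=\beta_*$. Since $[0,v]$ is a proper subset of $\Lambda$, some $w\in\Lambda$ is not below $v$. Put

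$$p=\sum_i(w_i-v_i)_+,\qquad q=\sum_i(v_i-w_i)_+.$$

Then $0<p\le q$, because $|w|\le|v|$. Choose $k$ with $2k+1>\gamma$, and set $\sigma_j=\{p/(2q)\}^j$ and $t^j=v+\sigma_j(w-v)$ for $0\le j\le k$. These points lie in $\Lambda$ by convexity. For $i<j$,

$$|t^i\vee t^j|=\beta_*+\sigma_ip-\sigma_jq\ge\beta_*+\sigma_kp/2.$$

By Lemma 5.3, every signed cover of size less than $\beta_*+\sigma_kp/2$ has weight greater than $\gamma$. Hence $\beta(\gamma)>\beta_*$.

Apply Theorem 2.1(i) with $b\in(\beta_*,\beta(\gamma))$. It rules out (ii). Together with Proposition 3.1, it gives the remaining assertions, with $\eta=1/(2+\beta_*)-1/(2+b)$. ∎

PROOF OF PROPOSITION 3.2. The lower bound is the usual hypercube argument. Take $f_0$ and $S$ as in Lemma 5.2, a point $v\in\Lambda$ with $|v|=\beta_*$, and $\rho=n^{-1/(2+\beta_*)}$. Partition $S$ into cells with sides of order $\rho^{v_i}$. On each cell, add to $f_0$ a rescaled copy of a fixed smooth bump of integral zero, multiplied by $\pm a\rho$. For small $a$ these densities belong to $\mathcal F$. Changing one sign gives a squared Hellinger distance $O(a^2\rho^{2+\beta_*})=O(a^2/n)$. Assouad's lemma (see Tsybakov (2009), Chap. 2) bounds the minimax risk below by a positive multiple of $\rho$.

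For (a), fix $U$ as in the proof of Theorem 2.1. For each $j$, take a signed cover of size at most $b=\beta_*+1/j$ whose sum is the indicator of a union of boxes. Let $C_j$ be the corresponding constant in (5.11). Use (2.3) with $j=j_n\to\infty$ so slowly that $C_{j_n}\le\log n$ for large $n$. This delta estimator has the optimal exponent.

In (5.10) we now have $m_{\mathbf l}\in\{0,1\}$. The Fourier multipliers of the univariate operators $\Delta_l$ are consecutive increments of $\widetilde U$ along a half-line. Consequently $\|\widetilde K_n\|_\infty\le\|\widetilde U'\|_1^d$, and the convolution operators are uniformly bounded on $L_2$. By (5.11) they converge to the identity on $C_c^\infty$, and hence on $L_2$. The variance bound in (5.11) holds for every density. This proves (a).

For (b), we use the Scheffé selection rule of Devroye and Lugosi (2001, Chap. 6). From the first half of the sample, compute the estimator $T^1$ of part (a) and an estimator $T^2$ from Theorem 2.1(ii). Let $\phi=\operatorname{sign}(T^1-T^2)$, and let $\bar\phi$ be its average over the second half. Let $T$ be the candidate that minimizes $|\int\phi T^j-\bar\phi|$. Since $\|T^1-T^2\|_1=\int\phi(T^1-T^2)$,

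$$\|T-f\|_1\le3\min_j\|T^j-f\|_1+2\Big|\bar\phi-\int\phi f\Big|.$$

Thus $R(T,f)\le3\min_jR(T^j,f)+Cn^{-1/2}$ for every density $f$. This gives both the optimal exponent and weak universal consistency. ∎
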